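# A filtering proof of the training-error bound for AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Freund and Schapire's bound on the training error of AdaBoost. A random training example is sent through one filter for each round of boosting, and the probability that it passes them all is estimated from above and from below. The proof needs no surrogate loss, no evaluation of normalizing constants and no optimization. Its only analytic tool is the inequality of arithmetic and geometric means for two numbers. It covers real-valued weak hypotheses, any initial distribution, and weak errors on either side of $1/2$.

## 1 Introduction

A field of horses sets out on a steeplechase. A steward knows that each fence stops a large share of the horses that reach it, so that very few will finish. She also knows that a good jumper has a fair chance of finishing. Without examining any horse, she concludes that the field contains few good jumpers.

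In this paper, we use the steward's reasoning to prove the main theorem of Freund and Schapire [5, Theorem 6]. The theorem says that if the weak hypotheses combined by **AdaBoost** have errors $\epsilon_1,\ldots,\epsilon_T$, then the final hypothesis has training error at most $2^T\prod_t\sqrt{\epsilon_t(1-\epsilon_t)}$. The horses are the training examples, the fences are the rounds of boosting, and the good jumpers are the examples that end up misclassified. For a Boolean weak hypothesis, clearing fence $t$ amounts to getting different results from two coins of bias $\epsilon_t$. The probability of this is $2\epsilon_t(1-\epsilon_t)$, which is where the bound comes from.

Section 2 contains the proof and compares it with the standard one. In Section 3, we use the same experiment to halve the bound for a randomized final hypothesis.

**Earlier work**

The original proof [5] follows Littlestone and Warmuth [8] in bounding the total weight of the examples from both sides, and then optimizes the parameters of the update. The simplest earlier proof we know is that of Schapire and Singer [11], which goes through the exponential loss and is the one usually taught. Relative entropy provides another route, as in Kivinen and Warmuth [7] and, recently, Balsubramani [1]. Beja-Battais [2] surveys the various views of the algorithm.

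We keep the two-sided estimate of [5, 8], and several other ingredients are also borrowed. Schapire [10] and Freund [4] used random filters to generate the distributions needed by their boosting algorithms. It is well known that, for Boolean hypotheses, the update of **AdaBoost** divides the probability of each example by $2\epsilon_t$ or $2(1-\epsilon_t)$. Nock and Nielsen [9] extend that form to a different algorithm for real-valued hypotheses. Edakunni, Brown and Kovacs [3] interpret the multipliers $\epsilon_t$ and $1-\epsilon_t$ as probabilities in a product of experts, where they study the likelihood of the data. The idea of replacing an exponential moment by the probability of a concrete event appears in Impagliazzo and Kabanets's proof of the Chernoff bound [6]. Our contribution is the choice of experiment and its use as a proof of the error bound, which we have not seen elsewhere.

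## 2 The boosting algorithm and its analysis

Figure 1 restates the algorithm of [5]. Nothing is assumed about how the weak hypotheses are chosen.

---

**Algorithm AdaBoost**

**Input:** examples $(x_1,y_1),\ldots,(x_N,y_N)\in X\times\{0,1\}$, a distribution $D$ on $\{1,\ldots,N\}$, a weak learner, and a number of rounds $T$.

**Start** with $w_i^1=D(i)$.

**For** $t=1,\ldots,T$:

1. Give the distribution $p_i^t=w_i^t/\sum_j w_j^t$ to the weak learner, which returns $h_t:X\to[0,1]$.
2. Let $\ell_i^t=|h_t(x_i)-y_i|$, $\ \epsilon_t=\sum_i p_i^t\ell_i^t$ and $\beta_t=\epsilon_t/(1-\epsilon_t)$.
3. Let $w_i^{t+1}=w_i^t\,\beta_t^{1-\ell_i^t}$.

**Output** $h_f$, where $h_f(x)=1$ if $\sum_t \left(h_t(x)-\tfrac12\right)\ln(1/\beta_t)\ge 0$, and $h_f(x)=0$ otherwise.

Figure 1: Freund and Schapire's algorithm.

---

These formulas are defined when $0<\epsilon_t<1$, which we assume from now on. If some $\epsilon_t$ is $0$ or $1$, its vote is infinite, and the usual convention is to stop at the first such round and predict according to $h_t$ or $1-h_t$, respectively. Since $\mathbf p^t$ has the same support as $D$, the training error is then zero and the bound holds trivially.

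### 2.1 Analysis

We use the weighted inequality of arithmetic and geometric means:

$$a^{\ell}b^{1-\ell}\le \ell a+(1-\ell)b\qquad\text{for } a,b>0 \text{ and } \ell\in[0,1].\tag{1}$$

**Theorem 1 (Freund and Schapire)** *For every run of* **AdaBoost**, *the training error $\epsilon=\Pr_{i\sim D}[h_f(x_i)\ne y_i]$ satisfies*

$$\epsilon\le 2^T\prod_{t=1}^T\sqrt{\epsilon_t(1-\epsilon_t)}.$$

**Proof:** Fix the run. Draw $i$ from $D$ and send it through filters $1,\ldots,T$ in turn. Using a fresh coin, filter $t$ passes it with probability $g_t(\ell_i^t)$ and otherwise discards it, where

$$g_t(\ell)=(1-\epsilon_t)^{\ell}\,\epsilon_t^{1-\ell}=(1-\epsilon_t)\,\beta_t^{1-\ell}.$$

*Few examples pass.* Up to a factor that does not depend on $i$, the passing probability is the multiplier in Step 3. So, given that it reaches filter $t$, the example has distribution $\mathbf p^t$. By (1), it then passes with probability at most

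$$\sum_i p_i^t\left(\ell_i^t(1-\epsilon_t)+(1-\ell_i^t)\epsilon_t\right)=2\epsilon_t(1-\epsilon_t).$$

*Misclassified examples pass comparatively often.* The number $\ell_i^t-\frac12$ equals $h_t(x_i)-\frac12$ if $y_i=0$, and its negative if $y_i=1$. So if $h_f(x_i)\neq y_i$, then $\sum_t(\ell_i^t-\frac12)\ln(1/\beta_t)\ge0$, which says that $\prod_t g_t(\ell_i^t)\ge\prod_t g_t(\tfrac12)$.

Since $g_t(\frac12)=\sqrt{\epsilon_t(1-\epsilon_t)}$, the two observations give

$$\epsilon\prod_{t=1}^T\sqrt{\epsilon_t(1-\epsilon_t)}\ \le\ \Pr[\text{all filters are passed}]\ \le\ \prod_{t=1}^T2\epsilon_t(1-\epsilon_t).\tag{2}$$

Dividing by the product on the left proves the theorem. ■

The sign of $\ln(1/\beta_t)$ played no role, so rounds with $\epsilon_t\ge1/2$ are covered. The proof also works however ties in the vote are broken.

### 2.2 A coin-tossing interpretation

When $h_t$ is Boolean, filter $t$ can be described without any formula:

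> Draw a second example independently from $\mathbf p^t$. Pass the first example if $h_t$ is wrong on exactly one of the two.

Under this rule, an example on which $h_t$ is wrong passes with probability $1-\epsilon_t=g_t(1)$, and any other example passes with probability $\epsilon_t=g_t(0)$. The overall passing rate is the chance that two independent coins of bias $\epsilon_t$ differ. Thus, for Boolean hypotheses, the upper bound in (2) is an equality and (1) is not needed.

This rule is von Neumann's method for making a fair coin from a biased one [12]. Given that exactly one of the two examples is a mistake, each is equally likely to be that one. The known fact that $h_t$ has error exactly $1/2$ under $\mathbf p^{t+1}$ [5, footnote 2] therefore follows by symmetry.

### 2.3 Comparison with the standard proof

In the same generality, Schapire and Singer's argument introduces

$$u_i^t=1-2\ell_i^t,\qquad \alpha_t=\tfrac12\ln(1/\beta_t),\qquad Z_t=\sum_ip_i^te^{-\alpha_tu_i^t},$$

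writes the update and the vote in these terms, and verifies the chain

$$\epsilon\le\sum_iD(i)e^{-\sum_t\alpha_tu_i^t}=\prod_tZ_t\le\prod_t\left((1-\epsilon_t)e^{-\alpha_t}+\epsilon_te^{\alpha_t}\right)=\prod_t2\sqrt{\epsilon_t(1-\epsilon_t)}.$$

In our proof, the function $g_t$ replaces these auxiliary quantities and the exponential loss. The first equality, usually proved by unrolling the recursion with its normalizers, becomes the multiplication rule for conditional probabilities. The last equality, obtained by substituting the value of $\alpha_t$, is no longer a separate step, because the passing rate is already in its final form. What remains is the two inequalities.

The proofs are related algebraically. Our passing probability equals the exponential loss times $\prod_t\sqrt{\epsilon_t(1-\epsilon_t)}$, and it also equals the total weight $\sum_i w_i^{T+1}$ times $\prod_t(1-\epsilon_t)$. Inequality (1) is the same convexity fact that both earlier proofs use. We therefore do not claim an independent mechanism. The earlier proofs were already short, and the simplification consists in finding a scale at which their potential is the probability of a simple event, so that its estimates can be read off directly.

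## 3 A randomized final hypothesis

Freund and Schapire [5, Section 4.5] showed that suitable soft thresholds halve the bound. For their sigmoid threshold, this can be read from the same experiment. Let

$$s(x,y)=\prod_{t=1}^T g_t(|h_t(x)-y|)$$

be the probability that instance $x$ would pass all the filters if its label were $y$. Consider the rule that, on $x$, *rejects* label $y$ with probability proportional to $s(x,y)$ and predicts the other label. It predicts $1$ with probability

$$\frac{s(x,0)}{s(x,0)+s(x,1)}=\Bigl(1+\prod_{t=1}^T\beta_t^{2h_t(x)-1}\Bigr)^{-1},$$

which is the sigmoid rule of [5].

**Theorem 2 (Freund and Schapire)** *On an example drawn from $D$, this rule errs with probability at most*

$$2^{T-1}\prod_{t=1}^T\sqrt{\epsilon_t(1-\epsilon_t)}.$$

**Proof:** Let $V=\prod_t\epsilon_t(1-\epsilon_t)$. Since $g_t(\ell)g_t(1-\ell)=\epsilon_t(1-\epsilon_t)$, we have $s(x,0)s(x,1)=V$, and so $s(x,0)+s(x,1)\ge2\sqrt V$ by (1). The probability of an error is therefore

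$$\sum_iD(i)\,\frac{s(x_i,y_i)}{s(x_i,0)+s(x_i,1)}\ \le\ \frac{\Pr[\text{all filters are passed}]}{2\sqrt V}\ \le\ 2^{T-1}\sqrt V,$$

where the last step is the upper bound in (2). ■

## References

[1] Akshay Balsubramani. The concentration game: Bayesian updating, regret, and information. arXiv:2608.18061, 2026.

[2] Perceval Beja-Battais. Overview of AdaBoost: Reconciling its views to better understand its dynamics. arXiv:2310.18323, 2023.

[3] Narayanan U. Edakunni, Gavin Brown, and Tim Kovacs. Boosting as a product of experts. In *Proceedings of the Twenty-Seventh Conference on Uncertainty in Artificial Intelligence*, 2011. arXiv:1202.3716.

[4] Yoav Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[5] Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

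[6] Russell Impagliazzo and Valentine Kabanets. Constructive proofs of concentration bounds. *Electronic Colloquium on Computational Complexity*, Report TR10-072, 2010.

[7] Jyrki Kivinen and Manfred K. Warmuth. Boosting as entropy projection. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory*, 1999.

[8] Nick Littlestone and Manfred K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[9] Richard Nock and Frank Nielsen. A Real generalization of discrete AdaBoost. *Artificial Intelligence*, 171:25–41, 2007.

[10] Robert E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

[11] Robert E. Schapire and Yoram Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

[12] John von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.
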